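\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb,braket,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Superadditivity in trade-off capacities of entanglement-breaking channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entanglement-breaking channel has an additive classical capacity when no entanglement is shared, and also when the shared entanglement is unlimited. We show that additivity can fail in between, even for a measurement channel, whose output is classical. We construct finite-dimensional measurement channels with arbitrarily small unassisted capacity for which, at a suitable entanglement rate, the single-letter formula is arbitrarily large and inputs spanning two channel uses multiply it by a factor arbitrarily close to two. No entanglement-breaking channel gains more from two uses.

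We also show that the classical-entanglement trade-off curve of every unitally extended channel is the tail of the curve of a measurement channel, up to a translation and an arbitrarily small error, at all block lengths at once. Our examples have an additive classical-quantum region and a superadditive triple resource region, as asked for by Zhu, Zhuang, Hsieh and Shor. They also yield counterexamples to the two implications between additivity properties which that work lists as valid.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} capacity of a classical memoryless channel is found by optimizing over one use of the channel \cite{Shannon48}. For a quantum channel the corresponding formula must in general be regularized, since entangled inputs can increase the Holevo information \cite{Hastings09}. Two general theorems say when this is unnecessary. Shor proved that the Holevo information is additive if the channel is entanglement breaking \cite{Shor02}. Bennett, Shor, Smolin and Thapliyal proved that every channel has a single-letter capacity if the sender and receiver share unlimited entanglement \cite{BSST02}.

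These theorems concern the two ends of one curve, the classical capacity $C_P$ with entanglement supplied at rate $P$ \cite{Shor04}. The curve is itself a slice of the dynamic capacity region, which trades classical communication (C), quantum communication (Q) and entanglement (E) \cite{HsiehWilde10}. That region is single-letter for Hadamard channels and erasure channels \cite{Bradler10,WildeHsieh12}. Its analogue for public communication, private communication and secret key is also single-letter for entanglement-breaking channels \cite{WildeHsiehPrivate}. One might therefore expect $C_P$ to be additive for entanglement-breaking channels. To our knowledge this was undecided even for channels with a classical output.

Zhu, Zhuang and Shor \cite{ZZS17} found a channel whose curve is additive at both ends and superadditive in between. Zhu, Zhuang, Hsieh and Shor \cite{ZZHS} then asked which additivity properties of the dynamic region imply which others. Their examples contain a channel whose classical or quantum capacity is already superadditive, together with a switch that hides the gain in chosen directions. They left open the construction of a channel with an additive CQ region and a superadditive CQE region. More recently, the Holevo gap has been made unbounded \cite{Wang26} and constructive \cite{ShouGorshkov26}, and Hastings' channels have been used to disprove tensorization of strong data processing for the relative entropy \cite{Cao26}. By Shor's theorem, channels with a Holevo gap cannot be entanglement breaking. Cheng and Berta \cite{ChengBerta26} found superadditivity for a R\'enyi quantity in entanglement-assisted communication; the capacity in that setting remains additive.

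This paper starts from the open problem of Ref.~\cite{ZZHS} and shows that limited entanglement produces superadditivity in channels that only measure their input. Our first construction lets the same shared entanglement serve two channel uses. It asymptotically doubles the single-letter rate, which is the most that two uses of an entanglement-breaking channel can do. Our second construction reproduces the trade-off curve of any unitally extended channel inside that of a measurement channel, up to a translation and a small error. Evaluating $C_P$ for measurement channels therefore includes the problem of evaluating the regularized minimum output entropy of arbitrary channels.

Several ingredients are borrowed. Feeding a maximally entangled state into two conjugate channels is the method of Refs.~\cite{HaydenWinter08,Hastings09}. Free groups and their direct products were brought to additivity questions by Collins \cite{Collins18} and Collins and Youn \cite{CollinsYoun22}, building on Haagerup's work \cite{Haagerup79}. Our passage to finite dimensions adapts the suppression of exceptional input directions by Shou and Gorshkov \cite{ShouGorshkov26}. The main new estimate is an uncertainty relation with quantum memory whose leading constant is sharp. We derive it from Frenkel's integral formula \cite{Frenkel23}.

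Section~\ref{Sec:Prelim} fixes notation and recalls the capacity theorems, and Section~\ref{Sec:Summary} states the results. Section~\ref{Sec:Framework} develops the general tools. The channels are constructed in Section~\ref{Sec:Construction}.

\section{Preliminaries}\label{Sec:Prelim}
Logarithms are natural. All systems are finite dimensional, apart from the input spaces explicitly allowed to be infinite in Lemmas~\ref{lem:key}, \ref{lem:restrict} and \ref{lem:free}. We denote the channel input by $A$, its output by $B$, and the receiver's share of the entanglement by $R$. With $S$ the von Neumann entropy,
\[
S(B|R)=S(RB)-S(R),\qquad I(R;B)=S(B)-S(B|R),\qquad I(R\rangle B)=S(B)-S(RB).
\]
For positive operators, $D(\alpha\|\beta)=\Tr\alpha(\ln\alpha-\ln\beta)$. We write $\chi$ for the Holevo information of a channel and $S_{\min}$ for its minimum output entropy.

The capacity formulas for a channel $\calN_{A\to B}$ are evaluated on states
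\begin{equation}\label{eq:cq}
\sigma_{XRB}=\sum_xp(x)\ket{x}\bra{x}_X\otimes\calN_{A\to B}(\phi^x_{RA}),\qquad \phi^x_{RA}\text{ pure}.
\end{equation}

\begin{theorem}[CQE trade-off \cite{HsiehWilde10,WildeHsieh12}]
Let $\calC^{(1)}_{CQE}(\calN)$ be the set of triples $(C,Q,E)$ that satisfy
\begin{align}
C+2Q&\le I(RX;B),\label{eq:r1}\\
Q+E&\le I(R\rangle BX),\label{eq:r2}\\
C+Q+E&\le I(X;B)+I(R\rangle BX)\label{eq:r3}
\end{align}
for some state (\ref{eq:cq}). The dynamic capacity region $\calC_{CQE}(\calN)$ is the closure of $\bigcup_n\frac1n\calC^{(1)}_{CQE}(\calN^{\otimes n})$.
\end{theorem}

A negative rate means that the resource is consumed. As in Ref.~\cite{ZZHS}, the CQ, CE and QE regions are the slices $E=0$, $Q=0$ and $C=0$. A region is \emph{additive} if it equals its 1-shot version, and \emph{superadditive} otherwise.

The right side of Eq.~(\ref{eq:r3}) satisfies
\begin{equation}\label{eq:third}
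I(X;B)+I(R\rangle BX)=I(RX;B)-S(R|X)=S(B)-S(RB|X)\le\chi(\calN).
\end{equation}
Indeed, for each $x$, $S(RB)$ is the entropy of the environment. This is concave in $\phi^x_A$, and it equals the output entropy when $\phi^x_A$ is pure.

The classical capacity with entanglement rate $P\ge0$ is $C_P=\sup_nC_P^{(n)}$ \cite{Shor04}, where
\[
C_P^{(1)}(\calN)=\max\{I(RX;B):S(R|X)\le P\},\qquad C_P^{(n)}(\calN)=\frac1nC^{(1)}_{nP}(\calN^{\otimes n}).
\]
The function $C^{(1)}_P$ is nondecreasing and concave, with $C_0^{(1)}=\chi$. By Eq.~(\ref{eq:third}) its slopes are at most $1$. Hence
\begin{equation}\label{eq:dual}
C_P^{(1)}(\calN)=\min_{0\le\lambda\le1}\,[g_\lambda(\calN)+\lambda P],\qquad g_\lambda(\calN)=\max_\sigma\,[I(RX;B)-\lambda S(R|X)].
\end{equation}
The point $(C,0,-P)$ lies in the 1-shot region exactly when $C\le C_P^{(1)}$. Sufficiency follows by substitution, and necessity by adding Eqs.~(\ref{eq:r1}) and (\ref{eq:r3}) with weights $1-\lambda$ and $\lambda$. In the same way, we let $Q_P^{(n)}(\calN)$ be the supremum of the $Q$ for which $(0,Q,-P)\in\frac1n\calC^{(1)}_{CQE}(\calN^{\otimes n})$.

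We use the following kinds of channels.

\begin{definition}
A channel is \emph{entanglement breaking} if it has the form $\rho\mapsto\sum_y\Tr(M_y\rho)\tau_y$ for a POVM $\{M_y\}$ and states $\tau_y$. It is a \emph{measurement channel} if the $\tau_y$ are orthogonal pure states. We then denote its classical output by $O$.
\end{definition}

\begin{definition}
The \emph{unital extension} $\Phi$ of a channel $\Psi_{A\to B}$ \cite{ShorEquiv} has an additional input register of dimension $|B|^2$. It measures this register in a fixed basis, applies $\Psi$, and conjugates the output by the Heisenberg-Weyl operator labelled by the outcome.
\end{definition}

For $0\le\lambda\le1$ put
\[
h_\lambda(\Psi)=\min_{\rho_{RA}}\,[S(B|R)+\lambda S(R)],
\]
evaluated on $\Psi(\rho_{RA})$. The bracket is concave, so the minimum is attained on a pure state, for which $S(R)\le\ln|A|$. The argument for Eq.~(\ref{eq:third}) gives $h_1=S_{\min}$. Moreover,
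\begin{equation}\label{eq:unital}
g_\lambda(\Phi^{\otimes n})=n\ln|B|-h_\lambda(\Psi^{\otimes n}).
\end{equation}
The upper bound follows from the same concavity, since an output of $\Phi^{\otimes n}$ is a mixture of rotated outputs of $\Psi^{\otimes n}$. A minimizing input with uniformly random Heisenberg-Weyl labels attains it.

\section{Summary of Results}\label{Sec:Summary}
\subsection{Double resources}
Our main result is the following.

\begin{theorem}\label{thm:double}
For every $0<\epsilon<1$ and $L>0$ there are a finite-dimensional measurement channel $\calM$ and a rate $P$ such that
\[
C_0(\calM)\le\epsilon,\qquad C_P^{(1)}(\calM)\le(1+\epsilon)L,\qquad C_P(\calM)\ge C^{(2)}_P(\calM)\ge2L.
\]
For the same channel and rate, $Q_P^{(1)}(\calM)\le(1+\epsilon)L/2$ and $Q_P^{(2)}(\calM)\ge L$.
\end{theorem}

For classical communication, two uses cannot do better.

\begin{theorem}\label{thm:limit}
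Every entanglement-breaking channel satisfies $C_P^{(n)}\le C^{(1)}_{nP}$ for all $n\ge1$ and $P\ge0$. In particular, $C_P^{(2)}\le2C_P^{(1)}-\chi$.
\end{theorem}

The next theorem shows that measurement channels have trade-off curves as complicated as those of arbitrary unitally extended channels.

\begin{theorem}\label{thm:embed}
Let $\Phi$ be the unital extension of any channel $\Psi_{A\to B}$, and let $\epsilon>0$. There are a finite-dimensional measurement channel $\calM$ and a number $P_0$ such that, for all $n\ge1$ and $P\ge0$,
\[
0\le C^{(n)}_{P_0+P}(\calM)-C^{(n)}_P(\Phi)-\big(P_0-\ln|B|\big)\le\epsilon.
\]
The same bounds hold for the capacities $C_{P_0+P}(\calM)$ and $C_P(\Phi)$.
\end{theorem}

At $P=0$, the theorem says that $P_0-C_{P_0}(\calM)$ is within $\epsilon$ of $\lim_nS_{\min}(\Psi^{\otimes n})/n$. The channel $\calM$ is given in closed form in terms of $\Psi$.

\subsection{Triple resources (see Table~\ref{table})}
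\begin{theorem}\label{thm:table}
With additivity as defined in Section~\ref{Sec:Prelim}:
\begin{enumerate}[label=(\roman*)]
\item There is a measurement channel whose CQ region is additive and whose CE, QE and CQE regions are superadditive.
\item There is a channel whose CE and CQ regions are additive and whose CQE region is superadditive.
\end{enumerate}
\end{theorem}

Part (i) supplies the example sought in Ref.~\cite{ZZHS}. That work also lists two valid implications, $Q\to QE$ and $CE,CQ\to CQE$, attributing them to Refs.~\cite{Devetak08} and \cite{Hsieh10,Bradler10}. Theorem~\ref{thm:table} shows that neither holds for general channels. Additivity for Hadamard channels is unaffected, as it has a direct proof \cite{WildeHsieh12}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c||c|c|}
\hline
Additive capacities & Region in question & Ref.~\cite{ZZHS} & This work\\
\hline
CQ & CQE & N, without an example & N (Sec.~\ref{Sub:double})\\
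Q & QE & Y & N (Sec.~\ref{Sub:double})\\
C, Q & QE & Y & N (Sec.~\ref{Sub:double})\\
CE, CQ & CQE & Y & N (Sec.~\ref{Sub:triple})\\
\hline
\end{tabular}
\caption{Whether additivity in the first column forces additivity in the second (Y) or not (N).\label{table}}
\end{table}

\section{Framework}\label{Sec:Framework}
We begin with the upper bound, whose proof indicates what an extremal example has to do.

\begin{pf}[Proof of Theorem~\ref{thm:limit}]
Refine the POVM of the channel so that its elements have rank one. Take a state (\ref{eq:cq}) for $n$ uses with $S(R|X)\le nP$, and let $Y_i$ be the outcome of the POVM on the $i$th input. The chain rule and data processing give
\[
I(RX;B_1\cdots B_n)\le\sum_jI(RXB_{<j};B_j)\le\sum_jI(RXY_{\ne j};B_j).
\]
Given $X$ and $Y_{\ne j}$, the state of $RA_j$ is pure. Also $S(R|XY_{\ne j})\le S(R|X)\le nP$. Each term is therefore at most $C^{(1)}_{nP}$. The last assertion follows from concavity in $P$.
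\end{pf}

For equality at $n=2$, each use must benefit from all of the entanglement. To bound what a single use can do, define the \emph{deficit} of a state $\omega_{RO}$ with $O$ classical as
\[
\Delta(\omega)=\ln|O|-S(O|R)_\omega\le\ln|O|.
\]
For a measurement channel,
\begin{equation}\label{eq:deficit}
I(RX;O)\le\sum_xp(x)\Delta(\sigma^x_{RO}).
\end{equation}
We will bound the deficit using the following uncertainty relation. The coefficient $1+\delta$ is what leads to the exact factor two.

\begin{lemma}\label{lem:key}
Let $H$ be a self-adjoint unitary and $\Pi$ a projector on a possibly infinite-dimensional space $A$, with $H\Pi H=I-\Pi$. For a state $\rho_{RA}$, let $Y$ be the outcome of measuring $H$, and write $\Tr_A[\Pi\rho_{RA}]=p\tau$ with $\tau$ a state on $R$. Then, for $0<\delta\le1$,
\[
\ln2-S(Y|R)\le p\Big[(1+\delta)D(\tau\|\rho_R)+2+\ln\frac8\delta\Big].
\]
The right side is read as zero if $p=0$.
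\end{lemma}

\begin{pf}
Let $\Tr(\cdot)_+$ denote the sum of the positive eigenvalues, which is monotone in the operator order. Frenkel's formula \cite{Frenkel23}, in the form used in Ref.~\cite{HircheTomamichel24}, states that for positive semidefinite matrices
\begin{equation}\label{eq:Frenkel}
D(\alpha\|\beta)=\Tr(\alpha-\beta)+\int_1^\infty\Big[\frac{\Tr(\alpha-v\beta)_+}{v}+\frac{\Tr(\beta-v\alpha)_+}{v^2}\Big]dv.
\end{equation}
Put $\rho=\rho_R$ and $M=\Tr_A[H\rho_{RA}]$, so that $\pm M\le\rho$. The two outcomes leave $R$ in the unnormalized states $(\rho\pm M)/2$. Apply Eq.~(\ref{eq:Frenkel}), substituting $v=1+u$ in the first term and $v=1/(1-u)$ in the second. This gives
\begin{equation}\label{eq:integral}
\ln2-S(Y|R)=\frac12\sum_\pm D(\rho\pm M\|\rho)=\int_0^1\varphi(u)\,du,\qquad
\varphi(u)=\frac1{1-u^2}\sum_\pm\Tr(\pm M-u\rho)_+ .
\end{equation}

Since $H$ exchanges the ranges of $\Pi$ and $I-\Pi$, we have $\pm H\le w^{-1}\Pi+w(I-\Pi)$ for every $w>0$. Therefore
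\begin{equation}\label{eq:order}
\pm M-u\rho\le(w^{-1}-w)\,p\tau-(u-w)\rho.
\end{equation}
If $p=0$, letting $w\to0$ shows that $M=0$, and we are done. For $p>0$ we bound $\varphi$ in three ways.

First, Eq.~(\ref{eq:order}) with $u=0$ and $w=\sqrt p$ gives $\|M\|_1\le2\sqrt p$. Since $\pm M-u\rho\le\pm(1-u)M$,
\begin{equation}\label{eq:b1}
\varphi(u)\le2\sqrt p.
\end{equation}
Second, the choice $w=u$ gives
\begin{equation}\label{eq:b2}
\varphi(u)\le2p/u.
\end{equation}
Third, choose $w\in(0,u)$ with $w^{-1}-w=(1+\delta)(u^{-1}-u)$. Then $w^{-1}-u^{-1}\le\delta/u$, so $w\ge u/2$. The identity $(w^{-1}-w)-(u^{-1}-u)=(u-w)(1+1/(uw))$ yields
\[
\frac{u-w}{w^{-1}-w}=\frac{\delta}{1+\delta}\cdot\frac{uw}{1+uw}\ge\frac{\delta u^2}{8}.
\]
Hence
\begin{equation}\label{eq:b3}
\varphi(u)\le\frac{2(1+\delta)p}{u}\,\Tr\Big(\tau-\frac{\delta u^2}{8p}\rho\Big)_+.
\end{equation}

Split the integral (\ref{eq:integral}) at $\sqrt p$ and at $\min\{1,\sqrt{8p/\delta}\}$. By Eqs.~(\ref{eq:b1}) and (\ref{eq:b2}), the first two pieces are at most $2p$ and $p\ln(8/\delta)$. In the last piece use Eq.~(\ref{eq:b3}) and substitute $v=\delta u^2/(8p)$. It is at most
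\[
(1+\delta)p\int_1^\infty\frac{\Tr(\tau-v\rho)_+}{v}\,dv\le(1+\delta)pD(\tau\|\rho),
\]
by Eq.~(\ref{eq:Frenkel}) once more.
\end{pf}

We will apply Lemma~\ref{lem:key} in the regular representation of an infinite group. The next lemma carries a bound on the deficit over to finite dimensions. It discards a vanishing fraction of the input space, so it barely disturbs inputs with maximally mixed marginals.

\begin{lemma}\label{lem:restrict}
Let $G$ be a countable group, and let $\{e_o\}_{o\in O}\subset\mathbb C[G]$ be a finite family that is a POVM in every unitary representation. Let $U_\ell$ be unitary representations of finite dimensions $d_\ell$ such that, for each $g\ne1$, $\Tr U_\ell(g)=0$ for all large $\ell$. Suppose that $a>0$, $b\ge0$, and that the POVM in the left regular representation satisfies
\[
\Delta\le aS(R)+b
\]
for every $R$ and every state on $R\otimes\ell^2(G)$. Then for each $\eta>0$ there are subspaces $V_\ell\subseteq\mathbb C^{d_\ell}$, with $\dim V_\ell/d_\ell\to1$, such that the POVM $\{U_\ell(e_o)\}$ satisfies
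\[
\Delta\le aS(R)+b+\eta
\]
for every $R$ and every pure state on $R\otimes V_\ell$.
\end{lemma}

The proof is in Appendix~\ref{App:restrict}.

\section{Explicit Construction of Superadditivity Phenomena}\label{Sec:Construction}
In each subsection we list the properties that we need, derive the theorem from them, and then construct a channel that has them.

\subsection{Additive CQ, Superadditive CE and QE}\label{Sub:double}
Given $\epsilon$ and $L$, we look for a measurement channel $\calM$ and numbers $0<a<1$ and $b,P\ge0$ with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Every pure input $\phi_{RA}$ satisfies $\Delta\le aS(R)+b$.
\item\label{A2} Some pure input $\psi_{RA_1A_2}$ to two uses has $S(R)\le2P$ and $I(R;O_1O_2)\ge4L$.
\item\label{A3} $b\le\epsilon$ and $aP+b\le(1-a/2)(1+\epsilon)L$.
\end{enumerate}

By \ref{A1} and Eq.~(\ref{eq:deficit}), $g_a(\calM)\le b$. Thus $C^{(1)}_P\le aP+b\le(1+\epsilon)L$, and $C_0=\chi\le b\le\epsilon$ by Theorem~\ref{thm:limit}. Property \ref{A2} gives $C_P^{(2)}\ge2L$.

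For a 1-shot point $(0,Q,-P)$, add Eqs.~(\ref{eq:r1}) and (\ref{eq:r3}) with weights $1-a$ and $a$. The result is $(2-a)Q-aP\le g_a(\calM)\le b$, so $Q\le(1+\epsilon)L/2$. On the other hand, the state in \ref{A2} satisfies Eqs.~(\ref{eq:r1})--(\ref{eq:r3}) at $(0,2L,-2P)$. Hence $Q_P^{(2)}\ge L$, and Theorem~\ref{thm:double} follows.

The outputs of $\calM^{\otimes n}$ are classical, so $I(R\rangle OX)\le0$. Together with Eq.~(\ref{eq:third}) and $\chi(\calM^{\otimes n})=n\chi(\calM)$, this confines the CQ region to $\{Q\le0,\ C+Q\le\chi\}$. An optimal single-use ensemble with trivial $R$ attains this whole set. The CQ region is therefore additive, and Theorem~\ref{thm:table}(i) follows as well.

\subsubsection*{Explicit Construction of $\calM$}
Let $\Gamma$ be the group generated by $\gamma_1,\dots,\gamma_N$ subject only to $\gamma_s^2=1$. Its elements are the words in which adjacent letters differ. Let $G=\Gamma^m$, and let $\gamma_s^{(j)}$ be the generator $\gamma_s$ of the $j$th factor. For each $j$, the channel chooses a uniformly random setting $\Theta_j\in\{1,\dots,N\}$, measures $\gamma^{(j)}_{\Theta_j}$, and reports the setting and the outcome $Y_j$. Its POVM is
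\begin{equation}\label{eq:povm}
e_{\theta,y}=\frac1{N^m}\prod_{j=1}^m\frac{1+(-1)^{y_j}\gamma^{(j)}_{\theta_j}}2,
\end{equation}
and its deficit is $\Delta=m\ln2-S(Y|R\Theta)$.

\begin{lemma}\label{lem:free}
Let $0<\delta\le1$ and $c_\delta=2+\ln(32/\delta)$. In the left regular representation of $G$, every state on $R\otimes\ell^2(G)$ satisfies
\[
\Delta\le\frac{1+\delta}{N}S(R)+\frac{mc_\delta}{N}.
\]
\end{lemma}

\begin{pf}
First let $m=1$. Let $\Lambda$ be the observable on $\ell^2(\Gamma)$ that reads the first letter of a word, with value $0$ on the empty word. Let $\Pi_s$ project onto $\Lambda=s$, and write $\Tr_A[\Pi_s\rho_{RA}]=p_s\tau_s$. Left multiplication by $\gamma_s$ exchanges the words that start with $\gamma_s$ and those that do not. So Lemma~\ref{lem:key} applies to $\gamma_s$ and $\Pi_s$. Since $\sum_{s=0}^Np_s=1$ and $\sum_{s=0}^Np_sD(\tau_s\|\rho_R)=I(\Lambda;R)$, averaging over the setting gives
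\begin{equation}\label{eq:onesite}
\ln2-S(Y|R\Theta)\le\frac1N\Big[(1+\delta)I(\Lambda;R)+2+\ln\frac8\delta\Big].
\end{equation}

To use a chain rule, we replace $\Lambda$ by an observable that can be measured together with $Y$. Let $\Lambda_s$ assign to a word $g$ the first letter of the shorter of $g$ and $\gamma_sg$. It commutes with $\gamma_s$. The observables $\Lambda$, $\Lambda_s$ and $\Pi_s$ are all diagonal in the word basis, and $\Lambda$ is a function of $\Lambda_s$ and the bit $\Pi_s$. Hence $I(\Lambda;R)\le I(\Lambda_s;R)+\ln2$ for every $s$. With $W=(Y,\Lambda_\Theta)$, Eq.~(\ref{eq:onesite}) implies
\begin{equation}\label{eq:onesite2}
\ln2-S(Y|R\Theta)\le\frac{1+\delta}NI(W;R|\Theta)+\frac{c_\delta}N.
\end{equation}

For general $m$, measure $W_j$ on each factor. Apply Eq.~(\ref{eq:onesite2}) to $R$ and the $j$th factor, conditioned on the values of $\Theta_{<j}$ and $W_{<j}$. The later settings are independent of all these systems, so
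\[
\Delta\le\sum_j\big[\ln2-S(Y_j|R\Theta W_{<j})\big]
\le\frac{1+\delta}N\sum_jI(W_j;R|\Theta W_{<j})+\frac{mc_\delta}N.
\]
The last sum equals $I(W_1\cdots W_m;R|\Theta)$, which is at most $S(R)$ because the $W_j$ are classical.
\end{pf}

Next we choose finite representations. Let $\gamma_s$ act on the words of length at most $\ell$ by left multiplication, except that it fixes a word whenever the product would be too long. This is an involution, so these permutations generate a finite quotient $\Gamma_\ell$ of $\Gamma$. A word $g$ of length at most $\ell$ sends the empty word to $g$. Such words therefore remain distinct in $\Gamma_\ell$.

Let $u_\ell$ be the left regular representation of $\Gamma_\ell$, and put $U_\ell=u_\ell^{\otimes m}$. By Lemma~\ref{lem:free}, all the hypotheses of Lemma~\ref{lem:restrict} hold. We take $\calM$ to be the measurement $\{U_\ell(e_{\theta,y})\}$ with its input restricted to $V_\ell$, for a large $\ell$. It satisfies \ref{A1} with
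\begin{equation}\label{eq:ab}
a=\frac{1+\delta}N,\qquad b=\frac{mc_\delta}N+\eta.
\end{equation}

We now build the input for two uses. At first take $m=1$ and $\ell\ge3$, and ignore the restriction to $V_\ell$. Let $\ket\Omega$ be the standard maximally entangled state on two copies of the representation space, and put $\ket{\xi_g}=(u_\ell(g)\otimes I)\ket\Omega$ for $g\in\Gamma_\ell$. These vectors are orthonormal. Since $u_\ell$ is real,
\begin{equation}\label{eq:leftright}
\big(u_\ell(g_1)\otimes u_\ell(g_2)\big)\ket{\xi_g}=\ket{\xi_{g_1gg_2^{-1}}}.
\end{equation}
Consider
\[
\ket\psi_{RA_1A_2}=\frac1{\sqrt2}\ket0\ket{\xi_1}+\frac1{\sqrt{2N}}\sum_{k=1}^N\ket k\ket{\xi_{\gamma_k}},
\]
where $\xi_1$ belongs to the identity element. By Eq.~(\ref{eq:leftright}), the two uses act at opposite ends of a word. A word of length one can be cancelled from either end, and this is how they share the entanglement.

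We have $S(R)=\ln2+\frac12\ln N$. Suppose that the two settings $s,t$ differ. The measured observables permute the $\xi_g$ within the orbits $\{g,\gamma_sg,g\gamma_t,\gamma_sg\gamma_t\}$. The elements $1,\gamma_s,\gamma_t$ lie in one orbit, and each remaining $\gamma_k$ lies in an orbit of its own. All these orbits have four elements. It follows that each outcome $(y_1,y_2)$ has probability $1/4$ and leaves $R$ in the state
\[
\ket v\bra v+\frac1{2N}\sum_{k\ne0,s,t}\ket k\bra k,\qquad
\ket v=\frac{\ket0}{\sqrt2}+\frac{(-1)^{y_1}\ket s+(-1)^{y_2}\ket t}{\sqrt{2N}}.
\]
The eigenvalues $\frac12,\frac1{2N},\frac1{2N}$ of $\psi_R$ have merged into one. For these settings,
\[
I(R;Y_1Y_2)=\frac12\ln\Big(1+\frac2N\Big)+\frac1N\ln(N+2)\ge\frac{\ln N}N.
\]
The settings differ with probability $(N-1)/N$. For general $m$, the state $\psi^{\otimes m}$ therefore has
\begin{equation}\label{eq:twouse}
S(R)=m\Big(\ln2+\frac12\ln N\Big),\qquad I(R;O_1O_2)\ge m\,\frac{N-1}{N^2}\ln N.
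\end{equation}

Both input marginals of $\psi^{\otimes m}$ are maximally mixed. Projecting onto $V_\ell\otimes V_\ell$ thus removes weight at most $2(1-\dim V_\ell/d_\ell)$, which tends to zero. The dimensions of $R$ and $O$ do not depend on $\ell$. For large $\ell$, the normalized projection is therefore a pure input to $\calM^{\otimes2}$ that changes both quantities in Eq.~(\ref{eq:twouse}) by at most $\eta$.

Finally, set $\delta=\epsilon/2$, $\eta=1/N$, and
\[
m=\Big\lceil\frac{(4L+\eta)N^2}{(N-1)\ln N}\Big\rceil,\qquad P=\frac m2\Big(\ln2+\frac12\ln N\Big)+\frac\eta2,
\]
choosing $\ell$ last. Then \ref{A2} holds. As $N\to\infty$ we have $m\sim4LN/\ln N$, so Eq.~(\ref{eq:ab}) gives $a\to0$, $b\to0$ and $aP\to(1+\epsilon/2)L$. Hence \ref{A3} holds for large $N$. This completes the proofs of Theorem~\ref{thm:double} and Theorem~\ref{thm:table}(i).

\subsection{Additive CE and CQ, Superadditive CQE}\label{Sub:triple}
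Here we need a channel $\calN$ with output $B$ and numbers $\kappa,\mu\ge0$ with the following properties.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} For every $n$ and every state (\ref{eq:cq}) for $n$ uses, there is a $q\in[0,1]$ such that the right sides of Eqs.~(\ref{eq:r1})--(\ref{eq:r3}) are at most $n\ln|B|$, $nq\kappa$ and $n(\ln|B|-q\mu)$, respectively.
\item\label{B2} For every $q\in[0,1]$, some state for one use has $S(R|X)=q\kappa$ and attains the last two bounds.
\item\label{B3} For some $0<a<1$, the quantity $J(\calN)=\max_\sigma[(1-a)I(RX;B)+aI(R\rangle BX)]$ satisfies $J(\calN^{\otimes2})>2J(\calN)$.
\end{enumerate}

By \ref{B1} and compactness of $[0,1]$, every point of $\calC_{CQE}(\calN)$ obeys the three bounds, with $n=1$, for some $q$. For the corresponding state in \ref{B2}, the right side of Eq.~(\ref{eq:r1}) is the sum of the other two, by Eq.~(\ref{eq:third}). If $E=0$, or if $Q=0$ and $E\ge0$, then Eq.~(\ref{eq:r1}) follows from Eqs.~(\ref{eq:r2}) and (\ref{eq:r3}), so the point is in the 1-shot region. If $Q=0$ and $E\le0$, the state with $q=0$ attains the point. Thus CQ and CE are additive.

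The maximum of $(1-a)(C+2Q)+a(Q+E)$ over the 1-shot region is $J(\calN)$. It is attained by taking $C=0$ and equality in Eqs.~(\ref{eq:r1}) and (\ref{eq:r2}). So \ref{B3} makes CQE superadditive, which gives Theorem~\ref{thm:table}(ii).

\subsubsection*{Explicit Construction of $\calN$}
We combine the channel $\calM$ of Section~\ref{Sub:double} with the switch method of Ref.~\cite{ZZHS}. Let $\Psi^1$ apply $\calM$, transmit a $K$-dimensional register $F$ without noise, and append a maximally mixed state of dimension $K$. Its output has dimension $|B|=|O|K^2$. Let $\Psi^0$ output a fixed pure state of $B$. Let $\Psi$ measure an input bit $i$ and apply $\Psi^i$, and let $\calN$ be the unital extension of $\Psi$. Put $\kappa=\ln K$ and $\mu=\ln K+S_{\min}(\calM)$.

An output of $\calN^{\otimes n}$ is a mixture over the measured switch bits and Heisenberg-Weyl labels. A component in which $j$ switch bits equal $1$ satisfies
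\[
S(B^n|R)\ge0,\qquad I(R\rangle B^n)\le j\kappa,\qquad S(RB^n)\ge j\mu.
\]
The first bound holds because the appended entropy $j\ln K$ offsets the conditional entropy of the noiseless registers. The second follows by conditioning on the classical outputs. The third uses $S(O_1\cdots O_j)\ge jS_{\min}(\calM)$, which follows from the chain rule. The three bounds pass to mixtures by concavity or convexity. With Eq.~(\ref{eq:third}) they give \ref{B1}, where $q$ is the expected value of $j/n$.

For \ref{B2}, select $\Psi^1$ with probability $q$. In that case send a pure state minimizing the output entropy through $\calM$ and half of a maximally entangled state through $F$. Otherwise send an unentangled state. Use uniform Heisenberg-Weyl labels, and record all the choices in $X$.

For \ref{B3}, let $a$ and $b$ be as in \ref{A1}--\ref{A3}, and define
\[
f(\omega_{RB})=aI(R\rangle B)-(1-a)S(B|R)=aS(B)+(1-a)S(R)-S(RB).
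\]
This function is convex, and $J$ is the maximum of $(1-a)S(B)+\sum_xp(x)f(\sigma^x)$. By \ref{A1}, the outputs of $\calM$ on pure inputs have $f\le f_0:=b-(1-a)\ln|O|$.

Adding the noiseless register raises this bound by at most $\ln K$. To see this, take a pure input and measure $F$ in a basis, with outcome $X'$. Then $S(OF)\le\ln K+S(O|X')$ and $S(R)\le\ln K+S(R|X')$. Also $S(ROF)\ge S(RO|X')$, since these are the entropies of the environment of $\calM$ without and with conditioning on $X'$. Appending the maximally mixed state lowers $f$ by $(1-a)\ln K$. So $f\le f_0+a\ln K$ for $\Psi^1$, while $f\le0$ for $\Psi^0$. Choose $K$ with $f_0+a\ln K\ge0$. By convexity,
\[
J(\calN)\le(1-a)\ln|B|+f_0+a\ln K.
\]

The output of $\calM^{\otimes2}$ on the state in \ref{A2} has
\[
f=I(R;O_1O_2)-aS(R)-(1-a)S(O_1O_2)\ge4L-2aP-2(1-a)\ln|O|>2f_0,
\]
because $aP+b<2L$. Use this state with both switches set to $1$, maximally entangled noiseless registers and uniform labels. This gives $J(\calN^{\otimes2})>2[(1-a)\ln|B|+f_0+a\ln K]$, which proves \ref{B3}.

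\subsection{Measurement Channels with the CE Curve of a Unitally Extended Channel}\label{Sub:embed}
Fix an integer $m\ge2$ and a prime $K\ge11$, and put
\[
P_0=m\ln K,\qquad\lambda_0=\Big(1+\frac1{\ln K-2}+\frac2{m-1}\Big)^{-1}.
\]
To each channel $\Psi$ with output dimension at most $K$ we will associate a measurement channel $\calM_\Psi$. For any $n$ such channels we require:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $g_\lambda(\calM_{\Psi_1}\otimes\cdots\otimes\calM_{\Psi_n})\ge n(1-\lambda)P_0-h_\lambda(\Psi_1\otimes\cdots\otimes\Psi_n)$ for $0\le\lambda\le1$.
\item\label{C2} Equality holds for $0\le\lambda\le\lambda_0$.
\end{enumerate}

By Eq.~(\ref{eq:unital}) and \ref{C1},
\[
g_\lambda(\calM_\Psi^{\otimes n})+\lambda n(P_0+P)\ge n(P_0-\ln|B|)+g_\lambda(\Phi^{\otimes n})+\lambda nP.
\]
Minimizing over $\lambda$, as in Eq.~(\ref{eq:dual}), gives the lower bound in Theorem~\ref{thm:embed}. For the upper bound, take a $\lambda$ that minimizes the right side and replace it by $\min\{\lambda,\lambda_0\}$. This raises the right side by at most $(1-\lambda_0)n\ln|A|$, and by \ref{C2} the two sides are then equal. The error per use is thus at most $(1-\lambda_0)\ln|A|$, which is below $\epsilon$ for large $m$ and $K$. Taking suprema over $n$ gives the statement for capacities.

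Property \ref{C2} also applies to distinct channels. Any violation of additivity for the minimum output entropy, before or after regularization, is therefore inherited by $g_{\lambda_0}$ for measurement channels once $m$ and $K$ are large. For instance, the counterexamples of Refs.~\cite{Hastings09,Wang26,ShouGorshkov26} give further measurement channels that violate additivity.

\subsubsection*{Explicit Construction of $\calM_\Psi$}
The channel teleports the output of $\Psi$ using entanglement supplied by the sender. It also checks that entanglement by random sampling, an idea familiar from quantum key distribution \cite{LoChau99}.

Regard $B$ as a subspace of $\mathbb C^K$, and fix $K+1$ mutually unbiased bases of $\mathbb C^K$ \cite{WoottersFields89}. To \emph{test} a register is to measure it in a uniformly random one of these bases and to report the basis $\Theta$ and the outcome $Y$. The input of $\calM_\Psi$ is $AF_1\cdots F_m$, where each $F_i$ has dimension $K$. The channel chooses $T\in\{1,\dots,m\}$ uniformly and tests every $F_i$ with $i\ne T$. It applies $\Psi$ to $A$ and measures $BF_T$ in the Bell basis, with outcome $Z$. It outputs $T$, $Z$ and the test reports.

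For \ref{C1}, let each $F_i$ be maximally entangled with a register of the receiver. Let the inputs of the $\Psi_j$, together with a further register $R_0$, be in a pure state that attains $h_\lambda$. Write $R$ for all the receiver's registers and $B$ for the $n$ outputs of the $\Psi_j$. Given $O$, the partners of the tested registers are pure. The remaining partners hold the teleported system $B$, up to a known unitary. Therefore $S(R)=nP_0+S(R_0)$ and $S(R|O)=S(R_0B)$. It follows that $I(R;O)-\lambda S(R)=n(1-\lambda)P_0-h_\lambda$.

For \ref{C2} we use two properties of a test, proved in Appendix~\ref{App:test}.

\begin{lemma}\label{lem:test}
For every state $\rho_{RF}$, a test of $F$ satisfies
\begin{align}
\ln K+S(F|R)&\le2S(Y|R\Theta),\label{eq:t1}\\
\ln K-S(Y|\Theta)&\le\frac{S(Y|R\Theta)}{\ln K-2}.\label{eq:t2}
\end{align}
\end{lemma}

Take any input to the $n$ channels, with reference $R$. Let $T,\Theta,Y,Z$ collect the reports of all the uses. Put $W=(T,\Theta,Y)$, and let $F_*$ be the $n$ untested registers. Define
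\[
\nu=S(Y|RT\Theta)\ge0.
\]
Apply Eq.~(\ref{eq:t2}) to each tested register, conditioned on the earlier reports. The chain rule gives $S(Y|T\Theta)\ge n(m-1)\ln K-\nu/(\ln K-2)$. Hence
\begin{equation}\label{eq:e1}
S(R|W)=S(R)-S(Y|T\Theta)+\nu\le S(R)-n(m-1)\ln K+\Big(1+\frac1{\ln K-2}\Big)\nu.
\end{equation}

To bound the untested registers, order all $nm$ registers and consider the experiment that tests every one of them. In that experiment let $\nu_i=S(Y_i|R\Theta_{\le i}Y_{<i})$. For a fixed value of $T$, the chain rule and strong subadditivity bound $S(Y|R\Theta)$ below by the sum of $\nu_i$ over the tested registers. Averaging over $T$ gives $\nu\ge(1-1/m)\sum_i\nu_i$.

For the same fixed value of $T$, expand $S(F_*|R\Theta Y)$ by the chain rule. In the term for $F_i$, test the earlier registers of $F_*$ and discard the later reports. By data processing, this term is at most $S(F_i|R\Theta_{<i}Y_{<i})$. By Eq.~(\ref{eq:t1}), it is at most $2\nu_i-\ln K$. Each register is untested with probability $1/m$, so
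\begin{equation}\label{eq:e2}
S(F_*|RW)\le-n\ln K+\frac2m\sum_i\nu_i\le-n\ln K+\frac{2\nu}{m-1}.
\end{equation}
Adding Eqs.~(\ref{eq:e1}) and (\ref{eq:e2}),
\begin{equation}\label{eq:e3}
S(RF_*|W)\le S(R)-nP_0+\nu/\lambda_0.
\end{equation}

Now fix a value of $W$, and let $\rho_{BF_*R}$ be the state before the Bell measurements. These measurements send $K^{-n}I_B\otimes\rho_{F_*R}$ to $K^{-2n}I_Z\otimes\rho_R$. Monotonicity of relative entropy gives $2n\ln K-S(Z|R)\le n\ln K-S(B|RF_*)$. Averaging over $W$ and using the definition of $h_\lambda$ with reference $RF_*$, we obtain
\[
S(Z|RW)\ge n\ln K+h_\lambda-\lambda S(RF_*|W).
\]
Together with Eq.~(\ref{eq:e3}), this yields
\[
S(YZ|RT\Theta)+\lambda S(R)\ge n\ln K+\lambda nP_0+h_\lambda+(1-\lambda/\lambda_0)\nu.
\]
For $\lambda\le\lambda_0$ the last term can be dropped. The choices $T,\Theta$ are independent of the input, and $YZ$ takes $K^{n(m+1)}$ values. So for any ensemble,
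\[
I(RX;O)-\lambda S(R|X)\le n(m+1)\ln K-(n\ln K+\lambda nP_0+h_\lambda)=n(1-\lambda)P_0-h_\lambda.
\]
This proves \ref{C2} and completes the proof of Theorem~\ref{thm:embed}.

\section{Conclusion}
Additivity for entanglement-breaking channels does not survive a limit on the shared entanglement. Even when the output is classical, two uses can share entanglement well enough to come arbitrarily close to twice the single-letter rate. Measurement channels also reproduce, up to a translation and a small error, the CE curves of all unitally extended channels. These results supply the missing example of Ref.~\cite{ZZHS} and remove the two positive entries from its tables.

We have not determined the full capacity of the channels in Theorem~\ref{thm:double}. Theorem~\ref{thm:limit} leaves room for a factor $n$ from $n$ uses, and it would be interesting to know whether in fact $C_P\le C^{(1)}_{2P}$ for every entanglement-breaking channel. In our examples for Theorem~\ref{thm:double}, the entanglement rate is much larger than the communication rate, and we have not estimated the input dimension. Finding small examples is open. Our methods also do not decide whether the CE region of the depolarizing channel is additive.

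\appendices
\section{Proof of Lemma~\ref{lem:restrict}}\label{App:restrict}
\begin{pf}
We first reduce to a reference of bounded dimension. Since $\Delta\le\ln|O|$, only pure states with $S(R)\le S_0:=a^{-1}\ln|O|$ need to be considered. Keep the $r$ largest Schmidt probabilities of such a state and renormalize. Each discarded probability is at most $1/r$, so their sum is at most $S_0/\ln r$. The state moves by at most $\sqrt{S_0/\ln r}$ in trace distance. Its entropy $S(R)$ does not increase, because the new spectrum majorizes the old one.

States at trace distance at most $\theta$ have conditional entropies $S(O|R)$ that differ by at most $2\theta\ln|O|+(1+\theta)\ln(1+\theta)-\theta\ln\theta$, whatever the dimension of $R$ \cite{Winter16}. We can therefore fix $r$, independently of $\ell$, so that truncation changes $\Delta$ by at most $\eta/2$. It remains to obtain $\Delta\le aS(R)+b+\eta/2$ for $R=\mathbb C^r$.

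Among the states on $\mathbb C^r\otimes O$ that are classical on $O$, let $\mathcal K$ be the closure of the set of outputs obtained in the regular representation. It is compact and convex. Let $\mathcal B$ be the compact set on which $\Delta\ge aS(R)+b+\eta/2$. By hypothesis and continuity, $\mathcal K$ and $\mathcal B$ are disjoint. Each point of $\mathcal B$ is strictly separated from $\mathcal K$ by a hyperplane. By compactness, there are finitely many Hermitian operators $Z_i=\sum_oZ_{i,o}\otimes\ket o\bra o$ and numbers $z_i$ such that
\[
\max_{\omega\in\mathcal K}\Tr Z_i\omega<z_i\quad\text{for all }i,
\]
while every $\omega\in\mathcal B$ has $\Tr Z_i\omega>z_i$ for some $i$. Adding multiples of the identity, we may assume $Z_i\ge0$.

Let $T_{i,\ell}=\sum_oZ_{i,o}\otimes U_\ell(e_o)$, and let $T_i$ be the corresponding operator in the regular representation. These operators are positive, and $\|T_i\|=\max_{\mathcal K}\Tr Z_i\omega<z_i$. For a fixed integer $k$, the $k$th power involves only finitely many group elements. For large $\ell$, only the coefficient of the identity contributes to its trace. The normalized trace of that coefficient is an expectation value of $T_i^k$, so
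\[
\frac{1}{rd_\ell}\Tr T_{i,\ell}^k\le\|T_i\|^k.
\]
The fraction of eigenvalues of $T_{i,\ell}$ above $z_i$ is thus eventually at most $(\|T_i\|/z_i)^k$. As $k$ is arbitrary, there are $o(d_\ell)$ such eigenvalues.

For each $i$, take a basis of the corresponding eigenvectors and write each one as $\sum_{j=1}^r\ket j\otimes\ket{v_j}$. Let $V_\ell$ be the orthogonal complement of all the vectors $v_j$ obtained in this way. Its codimension is $o(d_\ell)$. A unit vector in $\mathbb C^r\otimes V_\ell$ is orthogonal to all these eigenvectors, so its output satisfies $\Tr Z_i\omega\le z_i$ for every $i$. That output is not in $\mathcal B$, as required.
\end{pf}

\section{Proof of Lemma~\ref{lem:test}}\label{App:test}
\begin{pf}
The outcomes $Y,Y'$ of two mutually unbiased bases satisfy $S(Y|R)+S(Y'|R)\ge\ln K+S(F|R)$ \cite{Berta10}. Averaging over pairs of distinct bases gives Eq.~(\ref{eq:t1}).

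For Eq.~(\ref{eq:t2}), put $u=\ln K-S(Y|\Theta)$, and let $p_\theta$ be the outcome distribution in basis $\theta$. The traceless operators diagonal in the different bases form orthogonal subspaces, which together span all traceless operators. Therefore
\[
\sum_{\theta,y}\big(p_\theta(y)-1/K\big)^2=\Tr(\rho_F-I/K)^2.
\]
Let $x_i/K$ be the eigenvalues of $\rho_F$, so that $0\le x_i\le K$. Using $\ln x\le x-1$,
\[
u\le\frac K{K+1}\sum_{\theta,y}\big(p_\theta(y)-1/K\big)^2\le\frac1{K^2}\sum_i(x_i-1)^2.
\]
The function
\[
\frac{x\ln x-x+1}{(x-1)^2}=\int_0^1\frac{(1-t)\,dt}{1+t(x-1)}
\]
is decreasing, and its value at $x=K$ is at least $(\ln K-1)/K$. Hence
\[
\ln K-S(F)=\frac1K\sum_i(x_i\ln x_i-x_i+1)\ge(\ln K-1)u.
\]
Enlarging $R$ to a purification of $F$ shows that $I(Y;R|\Theta)\le S(F)$. Consequently
\[
S(Y|R\Theta)\ge\ln K-u-S(F)\ge(\ln K-2)u,
\]
which is Eq.~(\ref{eq:t2}).
\end{pf}

\end{document}
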